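# Random Playouts Are the Best Efficient Strategy against Budgeted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that a random playout is minimax against a budgeted adversary when the payoff matrix has a nonnegative inverse. We determine what efficient play can achieve for every other matrix. To each matrix $M$ we attach a number $\alpha(M)\in[1,\infty]$, computable by linear programming. One playout per round comes within a factor $\alpha(M)$ of minimax for every monotone budget. On $N$ copies of $M$, no smaller factor can be achieved with $2^{N^{1/6}}$ evaluations of the budget, nor in polynomial time from a circuit for the budget unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A dichotomy follows: either the playout is exactly minimax, or in the worst case efficient players fall as far short, up to a constant, as one who ignores the budget.

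## 1 Introduction

A Player and an Adversary sit at a table, and each points left or right. The Player pays \$1 if the directions agree. He may instead decline to point, for a fee of 25 cents. His cost matrix is

$$M=\begin{pmatrix}1&0\\0&1\\1/4&1/4\end{pmatrix}.$$

Now put $N$ such tables in a room. In each round both parties choose a table and a move, and money changes hands only if they chose the same table. The Adversary is on a budget: a known rule looks at how often he has made each move at each table, and decides when the game is over.

Without the third row, this game is solved by Abernethy and Warmuth [1]. The Player simulates random moves until the budget runs out, and responds to the move that exhausted it. With the third row their theorem does not apply. The Player can still ignore that row, and it turns out that he then pays at most twice the minimax cost. This looks wasteful, since declining is the optimal move in a single round at a single table. We prove that no efficient Player can guarantee any factor below 2.

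The same happens for every finite zero-sum game, with an explicit number $\alpha(M)$ in place of 2.

- A suitably weighted playout is within a factor $\alpha(M)$ of minimax for every budget (Theorem 3.1).
- On many copies of $M$, no efficient Player achieves a better factor (Theorem 3.2).
- If $\alpha(M)>1$, the worst-case excess of efficient play over the minimax cost $V$ is of order $\sqrt{|V|\ln N}$, for $|V|$ ranging from $\ln N$ to a power of $N$. This order is attained without looking at the budget (Theorem 3.3).

The main step is the construction of a hard budget. We let the Adversary move at random, note the tables at which he happened to be lucky, and write those tables into the budget. A Player who could read them would do well. We therefore hide them behind a chain of locks, each of which opens only after the luck behind it has already occurred. The locks can be made monotone exactly when $\alpha(M)>1$.

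### 1.1 Playouts and Computation

The playout strategy was introduced for the experts game in [2] and extended to inverse-nonnegative matrices in [1]. Our upper bound adapts the argument of [1], with dual solutions of linear programs replacing the rows of $M^{-1}$. Playouts have since been used to obtain regret bounds in many settings [15], and to solve the unit-vector experts game with a fixed or random horizon [13]. Games with a quota on each action are studied in [16, 11].

Computational barriers to online learning are known for optimal mistake bounds [8] and for learning with an optimization oracle [10]. We know of no earlier work that determines the best efficient guarantee for each budgeted game. In form, our result resembles Raghavendra's theorem that, under the Unique Games Conjecture, one algorithm is optimal for every constraint satisfaction problem [14].

Two ingredients come from submodular optimization. A single lock uses the symmetry-gap method [19], in which a hidden labelling is invisible to queries uncorrelated with it. Passing from oracles to circuits by list decoding and unique satisfiability is an idea of Dobzinski and Vondrák [7]. These methods conceal an optimum from whoever seeks it, which here would handicap the Adversary. The chain of locks and the planted luck are what turn them against the Player.

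## 2 Setting

### 2.1 Budgets and Efficient Players

Let $M$ be a rational $m\times n$ matrix. In each round the Player picks $w\in\Delta_m$, the Adversary picks $i\in[n]$, and the Player pays $w^\top Me_i$. The *state* $s\in\mathbb N_0^n$ counts the Adversary's past actions. We write $|s|$ for the sum of the entries.

A *budget* is a nonincreasing function $\delta:\mathbb N_0^n\to\{0,1\}$ with a *horizon* $H$, meaning that $\delta(s)=0$ when $|s|\ge H$. A round is played and charged whenever the current state has $\delta(s)=1$. For a possibly randomized Player $\mathcal A$, let $\mathrm{cost}(\mathcal A,\delta)$ be the maximum over action sequences of his expected total payment. Its minimum over all strategies is the value $V=V(M,\delta)$.

For a fixed matrix there are polynomially many states in $H$, so efficiency is a question about growing games. Let $M^{\oplus N}$ be the block-diagonal matrix with $N$ blocks equal to $M$. For example, the experts game of [1] is $(1)^{\oplus N}$. We write $s_b\in\mathbb N_0^n$ for the counts in block $b$. We consider two kinds of randomized Player for $M^{\oplus N}$.

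- A *query Player* sees $\delta$ only by evaluating it, at most $2^{N^{1/6}}$ times in all. His computation is otherwise unlimited.
- A *circuit Player* receives a Boolean circuit for $\delta$, and runs in time polynomial in $N$, $H$ and the size of the circuit.

### 2.2 The Ratio $\alpha(M)$

Let $\mathrm{val}(M)=\min_w\max_i w^\top Me_i$. If this is zero, repeating the optimal one-round strategies shows that $V=0$ and solves the game. We assume from now on that it is nonzero, and let $\varepsilon\in\{+1,-1\}$ be its sign. Thus the Player loses money when $\varepsilon=1$ and wins money when $\varepsilon=-1$. Define

$$Q=\{z\ge0:\ Mz\ge\varepsilon\mathbf 1\}.$$

This polyhedron is nonempty. If $\varepsilon=-1$, it is bounded and contains a strictly positive vector. For each $i$, choose $z^{(i)}\in Q$ minimizing $\varepsilon z_i$, and put $x_i=z^{(i)}_i$. So $x$ is the coordinatewise minimum of $Q$ when $\varepsilon=1$, and the coordinatewise maximum when $\varepsilon=-1$.

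**Definition 2.1.** The ratio $\alpha(M)$ is the least $a\ge1$ for which some $z\in Q$ satisfies

$$z\le ax\quad(\text{if }\varepsilon=1),\qquad z\ge x/a\quad(\text{if }\varepsilon=-1).$$

It is $\infty$ if there is no such $a$.

The ratio is computed by $n+1$ linear programs, and it equals 1 exactly when $x\in Q$. When $\varepsilon=-1$, averaging the $z^{(i)}$ shows that $\alpha(M)\le n$. The polyhedron of $M^{\oplus N}$ is $Q^N$, so $\alpha(M^{\oplus N})=\alpha(M)$.

**Lemma 2.1.** *Let $c\ge0$, let $u$ minimize $\varepsilon\,c\cdot z$ over $Q$, and suppose $c\cdot u>0$. Then some $w\in\Delta_m$ satisfies $M^\top w\le\varepsilon c/(c\cdot u)$.*

*Proof.* Duality gives $y\ge0$ with $M^\top y\le\varepsilon c$ and $\varepsilon|y|=\varepsilon\,c\cdot u$. Take $w=y/|y|$. □

The Adversary *runs at rates $z$* if he plays each action $i$ at the rings of an independent Poisson clock of rate $z_i$.

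**Lemma 2.2.** *Suppose that during a time interval the Adversary runs at nonzero rates $z\in Q$. Suppose that $z$, the stopping rule and the Player's strategy are fixed at the start of the interval, independently of the later clock randomness, and that the game has at most $H$ rounds. Then*

$$\mathbb E\big[(\text{cost in the interval})-\varepsilon\,(\text{time played in the interval})\big]\ge0.$$

*Proof.* While the Player's pending move is $w$, cost accrues at expected rate $w^\top Mz\ge\varepsilon$. Apply optional stopping. □

For $z\ne0$, let $\Lambda_z(s)$ be the expected time to exhaust the budget from $s$ at rates $z$. It is nonincreasing in both $s$ and $z$, and $\Lambda_{az}=\Lambda_z/a$. Lemma 2.2 gives

$$V\ge\varepsilon\Lambda_z(0)\qquad\text{for all nonzero }z\in Q.\tag{1}$$

## 3 The playout and its optimality

We analyze the playout in 3.1. We construct the hard budget in 3.2, and show in 3.3 and 3.4 that neither kind of Player can exploit it. The main theorems follow in 3.5.

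### 3.1 A Playout for Every Matrix

Suppose $\alpha(M)<\infty$, so that $x\neq0$. Whenever $x_i>0$, Lemma 2.1 with $c=e_i$ gives $w^{(i)}\in\Delta_m$ with $M^\top w^{(i)}\le\varepsilon e_i/x_i$.

---

**Algorithm 1** Playout

Input: a state $s$ with $\delta(s)=1$
**repeat** draw $I\sim x/|x|$ and set $s:=s+e_I$ **until** $\delta(s)=0$
Return $w^{(I)}$

---

The next lemma is Lemma 3.1 of [1] in continuous time.

**Lemma 3.1.** *Let $d_i=\Lambda_x(s)-\Lambda_x(s+e_i)$. The last index drawn by Algorithm 1 is $i$ with probability $x_id_i$.*

*Proof.* Let $X_t$ be the counts at time $t$ under rates $x$. By monotonicity,

$$d_i=\int_0^\infty\Pr\big(\delta(s+X_t)=1,\ \delta(s+X_t+e_i)=0\big)\,dt.$$

On this event, and only on it, the walk exits through action $i$ at rate $x_i$. □

**Theorem 3.1.** *For every budget, Algorithm 1 has cost at most $\alpha(M)^{\varepsilon}V$. That is, it loses at most $\alpha(M)$ times the minimax loss, or wins at least $1/\alpha(M)$ times the minimax gain.*

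*Proof.* By Lemma 3.1, the vector of expected costs at $s$ is at most $\varepsilon\sum_{i:x_i>0}d_ie_i$. This is at most $\varepsilon d$, because $d\ge0$, and because every $x_i$ is positive when $\varepsilon=-1$. Along any action sequence these bounds telescope to $\varepsilon\Lambda_x(0)$.

Take $z$ as in Definition 2.1 with $a=\alpha(M)$. By (1),

$$V\ge\varepsilon\Lambda_z(0)\ge\varepsilon\Lambda_{a^\varepsilon x}(0)=a^{-\varepsilon}\varepsilon\Lambda_x(0).\qquad\square$$

### 3.2 A Budget with Locks

Now suppose $\alpha(M)>1$. Fix a rational $a$ with $1<a<\alpha(M)$, and an integer $J\ge1$. Implied constants may depend on $M$, $a$ and $J$.

**Lemma 3.2.** *There are a rational $c\ge0$, rates $u\in Q$ and a move $w^\circ\in\Delta_m$ with $c\cdot u=1$ and $M^\top w^\circ\le\varepsilon c$, such that $\gamma:=c\cdot x$ satisfies $\gamma<1/a$ if $\varepsilon=1$, and $\gamma>a$ if $\varepsilon=-1$.*

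*Proof.* The rational polyhedra $Q$ and $\{z:\varepsilon z\le\varepsilon a^\varepsilon x\}$ are disjoint. Separating them gives $c\ge0$ with $\min_{z\in Q}\varepsilon\,c\cdot z>\varepsilon a^\varepsilon\,c\cdot x$. Let $u$ attain the minimum. If $\varepsilon=1$, then plainly $c\cdot u>0$. If $\varepsilon=-1$, the same holds because $c\ne0$ and $Q$ contains a positive vector. Rescale so that $c\cdot u=1$ and apply Lemma 2.1. □

**Parameters.** Let $R$ be a large integer. Choose $T$, exceeding a suitable constant, and $\theta$ such that

$$T\le\sqrt R,\qquad\theta\text{ lies between }\gamma\text{ and }1,\qquad(1-\theta)^2|u|\,T\le\tfrac12\ln R.\tag{2}$$

Put $h=T/(J+1)$, $t_j=jh$ and $C=(2\sum_ic_i^2u_i)^{1/2}$. Define $B=\Theta(T)$ by

$$\varepsilon B=\varepsilon\big(\theta(T-h)+h\big)+C\sqrt{\theta T}=\varepsilon T-\tfrac{J}{J+1}|1-\theta|\,T+C\sqrt{\theta T}.\tag{3}$$

Take disjoint sets of blocks $G_0,\dots,G_J$ with $|G_j|=2RL_j$. The sizes will be chosen later, always with $L_j\ge R^3$ and $N=R^{O(1)}$.

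**The Adversary.** Every block starts at rates $u$. Call $b\in G_j$ *lucky* if at time $t_j$ its counts satisfy

$$|c\cdot s_b-\theta t_j|\le C\sqrt{\theta T}.$$

Let $D_j$ consist of the first $L_j$ lucky blocks of $G_j$, filled up with the first unlucky ones if there are too few.

For each $j<J$, draw an independent uniform *key* $\sigma_j\in[n]^{L_j}$, and use it to label the blocks of $D_j$ in order. From time $t_{j+1}$ on, block $b\in D_j$ runs at rates $z^{(\sigma_j(b))}$. No other rates change. The rates therefore always lie in $Q^N$, and the sets $D_j$ do not depend on the keys.

**The budget.** Write $\bar s_{b,i}=\min(s_{b,i},R)$, and define

$$\mathrm{avg}_j(s)=\frac1{L_j}\sum_{b\in D_j}c\cdot\bar s_b,\qquad\mathrm{key}_j(s)=\frac1{L_j}\sum_{b\in D_j}n\,c_{\sigma_j(b)}\,\bar s_{b,\sigma_j(b)}.$$

For fixed $s$ and $D_j$, the mean of $\mathrm{key}_j(s)$ over $\sigma_j$ is $\mathrm{avg}_j(s)$. Define the tests

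$$A_j:\ \varepsilon(\mathrm{avg}_j(s)-B)\le2,\qquad K_j:\ \varepsilon(\mathrm{key}_j(s)-B)\le1,$$

and the formula

$$F=A_0\vee\Big(K_0\wedge\big(A_1\vee(K_1\wedge\cdots(A_{J-1}\vee(K_{J-1}\wedge A_J))\cdots)\big)\Big).$$

Let $H=nNR+1$.

- If $\varepsilon=1$, set $\delta(s)=1$ exactly when $F$ holds and no count exceeds $R$.
- If $\varepsilon=-1$, set $\delta(s)=1$ exactly when $F$ fails and $|s|<H$.

The tests are nonincreasing in $s$ in the first case and nondecreasing in the second. Either way $\delta$ is a budget with horizon $H$.

The levels beyond $j$ affect $F$ only if $K_j$ holds and $A_j$ fails. We then say that $s$ *opens lock $j$*. This requires

$$\varepsilon\big(\mathrm{avg}_j(s)-\mathrm{key}_j(s)\big)>1.\tag{4}$$

**Lemma 3.3.** *Every budget so constructed has $V\le\varepsilon B+3$.*

*Proof.* Let expert $j$ play $w^\circ$ in a uniformly random block of $D_j$. When action $i$ is played in block $b$, charge this expert $\varepsilon c_i/L_j$ if $b\in D_j$, and zero otherwise. If $\varepsilon=-1$, add an expert who plays the optimal one-round move in a uniformly random block, and charge him $\mathrm{val}(M)/N$ per round. The charges bound the experts' true costs from above, share one sign, and have size $\nu=O(R^{-3})$.

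Some expert has total charge at most $\varepsilon B+2+\nu$. If $\varepsilon=1$, this is because some $A_j$ holds just before the last round. If $\varepsilon=-1$, then either some $A_j$ holds at the end, or $H$ rounds were played and the extra expert has total $-\Omega(R)\le-B$.

With $E$ experts and rate $\eta\le1/2$, multiplicative weights incurs total charge at most $\ell+\eta|\ell|+\nu\ln(E)/\eta$, where $\ell$ is any expert's total [3, Theorem 2.1]. This expression increases with $\ell$. Take $\eta=1/R$ and use $B=O(\sqrt R)$. □

**Lemma 3.4.** *The time $\tau$ at which our Adversary exhausts the budget satisfies $\mathbb E[\varepsilon\tau]\ge\varepsilon T-o(1)$ as $R\to\infty$. Moreover, every budget so constructed has $|V|=O(T)$.*

*Proof.* Let $P$ and $P'$ be the laws of one block's counts at time $t_j$ under rates $u$ and $\theta u$. Chebyshev's inequality gives $P'(\text{lucky})\ge1/2$. For Poisson laws,

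$$\mathbb E_P(dP'/dP)^2=\exp\big((1-\theta)^2|u|t_j\big)\le\sqrt R.$$

By Cauchy–Schwarz, $P(\text{lucky})\ge1/(4\sqrt R)\ge1/R$. Chernoff bounds now show that, except with probability $e^{-\Omega(R)}$, all blocks of all $D_j$ are lucky and all counts at time $T$ are at most $R/2$.

Condition on a history of $G_j$ up to time $t_j$ in which the blocks of $D_j$ are lucky and have counts at most $R/2$. For $j<J$, the summands of $\mathrm{key}_j$ at time $T$ are then independent and lie in $[0,O(R)]$. Without truncation, the summand for $b$ has mean

$$c\cdot s_b(t_j)+h+\gamma(T-t_{j+1}).$$

Truncation changes this by $o(1)$. Since $b$ is lucky and $\varepsilon\gamma\le\varepsilon\theta$, the displayed mean multiplied by $\varepsilon$ is at most $\varepsilon B$. By Hoeffding's inequality, $K_j$ fails at time $T$ with probability $e^{-\Omega(L_j/R^2)}\le e^{-\Omega(R)}$. The same computation applies to $\mathrm{avg}_J$ and $A_J$, since $t_{J+1}=T$.

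Thus, except with probability $e^{-\Omega(R)}$, the formula $F$ holds at time $T$ and $\varepsilon\tau\ge\varepsilon T$. The time $\tau$ is at most that of the $H$-th ring, and the total rate is at least $|u|$. Hence $\mathbb E\tau^2=R^{O(1)}$, and the exceptional event contributes $o(1)$ by Cauchy–Schwarz.

If $\varepsilon=1$, then $0\le V\le B+3$. If $\varepsilon=-1$, fix the budget and run all blocks at rates $u$ with fresh clocks. The same estimates show that $A_0$ holds at time $B$ except with probability $e^{-\Omega(R)}$. So (1) gives $-B-1\le V\le0$. □

It remains to show that an efficient Player cannot profit from the correlation between the budget and the clocks. Call $[t_j,t_{j+1})$ *phase $j$* for $j<J$, and call $[t_J,\infty)$ phase $J$. Put

$$Z_j=(\text{cost in phase }j)-\varepsilon\,(\text{time played in phase }j).$$

The budget is determined by time $t_J$, so $\mathbb EZ_J\ge0$ by Lemma 2.2. We will prove

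$$\mathbb EZ_j\ge-o(1)\qquad(j<J).\tag{5}$$

Together with Lemma 3.4, this makes the expected total cost at least $\varepsilon T-1$. The budget and the action sequence are drawn independently of the Player's coins, so some fixed pair does at least as well. By Lemma 3.3 and (3), that budget satisfies

$$\mathrm{cost}(\mathcal A,\delta)\ge\varepsilon T-1,\qquad V\le\varepsilon T-\tfrac J{J+1}|1-\theta|\,T+O(\sqrt T),\qquad|V|=O(T).\tag{6}$$

### 3.3 The Budget as an Oracle

Given $N$, take $R=\lfloor N^{1/5}\rfloor$ and $L_j=R^3$. The groups fit among the $N$ blocks when $N$ is large.

**Lemma 3.5.** *Every query Player satisfies (5).*

*Proof.* Fix $j<J$. Let $\delta_j$ be the budget obtained by ending the formula $F$ at $A_j$. Consider a modified run up to time $t_{j+1}$, with the same clocks and coins, in which $\delta_j$ both answers the queries and decides when the game ends.

The function $\delta_j$ depends only on $D_0,\dots,D_j$ and $\sigma_0,\dots,\sigma_{j-1}$, which are fixed by time $t_j$. Lemma 2.2 therefore gives $\mathbb EZ_j\ge0$ in the modified run.

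The modified run and $D_j$ are jointly independent of $\sigma_j$, which the Adversary first uses at time $t_{j+1}$. By (4) and Hoeffding's inequality, each state queried or visited in this run opens lock $j$ with probability $e^{-\Omega(R)}$. There are at most $2^{N^{1/6}}+H+1$ such states, so with probability $1-e^{-\Omega(R)}$ none does. In that case $\delta$ and $\delta_j$ agree on all of them, and the two runs coincide up to time $t_{j+1}$. Since $|Z_j|=R^{O(1)}$, the claim follows. □

### 3.4 The Budget as a Circuit

We need a circuit that computes $\delta$ without revealing the sets $D_j$. It will store each bit of $D_j$ as a hard formula.

**Lemma 3.6.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every constant $k$ there are infinitely many $R$ with distributions $\mu_0,\mu_1$ on Boolean formulas of length $R$ such that:*

1. *every formula in the support of $\mu_\beta$ has exactly one satisfying assignment, whose first bit is $\beta$;*
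2. *no circuit of size $R^k$ distinguishes $\mu_0$ from $\mu_1$ with advantage $R^{-k}$.*

*Proof.* We use the minimax argument of [12]. Suppose that for all large $R$, every pair satisfying the first condition violates the second. The minimax theorem then gives a random circuit $\Gamma$ of size $O(R^k)$ with $\mathbb E\Gamma(\phi_1)-\mathbb E\Gamma(\phi_0)\ge R^{-k}$ for all uniquely satisfiable $\phi_1,\phi_0$ of length $R$ with first bits $1,0$.

By Hoeffding's inequality and a union bound over $2^R$ formulas, a threshold of $O(R^{2k+1})$ samples of $\Gamma$ finds the first bit for all of them. Renaming variables, we find the whole assignment and can check it. Valiant and Vazirani [18] give a randomized polynomial-time map that preserves unsatisfiability, and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Repeating it and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

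The key $\sigma_j$ will encode the assignments that reveal $D_{j+1}$. We use a variant of the concatenated code of [17], and identify $[n]$ with $\mathbb Z_n$.

**Lemma 3.7.** *For large $d$ there is a map $\mathrm{Enc}:\{0,1\}^d\to\mathbb Z_n^L$, with $d^3\le L\le d^{O(1)}$, with the following property. Given rational functions $f_1,\dots,f_L:\mathbb Z_n\to[-U,U]$ of mean zero, where $U=O(d)$, one can list all $\omega$ with*

$$\frac1L\sum_bf_b(\mathrm{Enc}(\omega)_b)\ge1.$$

*Encoding and listing take polynomial time.*

*Proof.* Take a prime $p\in[d^6,2d^6]$, and view $\omega$ as a polynomial of degree less than $d$ over $\mathbb F_p$. Let $g$ range over the maps $g(y)=g_0+\sum_lg_ly_l\bmod n$, where the $y_l$ are the binary digits of $y\in\mathbb F_p$ and the coefficients lie in $\mathbb Z_n$. There are $p^{O(1)}$ choices, and the values $g(y)$ are uniform and pairwise independent. The positions of the code are the pairs $(\xi,g)$ with $\xi\in\mathbb F_p$, and the symbol there is $g(\omega(\xi))$.

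Put $\varphi_\xi(y)=\mathbb E_gf_{\xi,g}(g(y))$. For each nontrivial character $\chi$ of $\mathbb Z_n$, the functions $g\mapsto\chi(g(y))$, indexed by $y$, are orthonormal. Expand $f_{\xi,g}$ in these characters. The Cauchy–Schwarz and Bessel inequalities give $\sum_y\varphi_\xi(y)^2\le nU^2$. So the set $S=\{(\xi,y):\varphi_\xi(y)\ge1/2\}$ has at most $4nU^2p$ points.

The graph of any $\omega$ that we seek contains at least $p/(2U)$ points of $S$, which exceeds $\sqrt{d|S|}$ for large $d$. The Guruswami–Sudan algorithm [9] lists in polynomial time all polynomials of degree less than $d$ passing through more than $\sqrt{d|S|}$ points of a set $S\subseteq\mathbb F_p^2$. Apply it and check each candidate. □

Set $L_J=R^3$. Working downward, let $L_j$ be the code length for $d=R|G_{j+1}|$, and let $N=\sum_j|G_j|$. Since $J$ is constant, $N=R^{O(1)}$.

**Lemma 3.8.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every circuit Player there are infinitely many $R$ for which the random budget can be presented by a circuit of size $R^{O(1)}$ so that (5) holds, uniformly over (2).*

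*Proof.* Take $R,\mu_0,\mu_1$ from Lemma 3.6, with $k$ to be chosen.

*The stored data.* For each $j\ge1$ and each bit $\beta$ of the indicator vector of $D_j\subseteq G_j$, draw an independent formula from $\mu_\beta$. Let $\omega_j$ be the concatenation of their satisfying assignments, each padded to $R$ bits. For $j<J$, draw independent uniform $\rho_j\in\mathbb Z_n^{L_j}$ and set

$$\sigma_j=\mathrm{Enc}(\omega_{j+1})+\rho_j.$$

The keys remain uniform and independent of the clocks, so Section 3.2 applies. The circuit stores $D_0$, the formulas and the $\rho_j$, all of which are determined by time $t_J$.

*The circuit.* It evaluates $F$ level by level, and knows $D_j$ on reaching level $j$. If $A_j$ holds, then $F$ is true. If $A_j$ fails and $j=J$, then $F$ is false. Otherwise the circuit applies Lemma 3.7 to

$$f_b(i)=\varepsilon\big(c\cdot\bar s_b-n\,c_{i+\rho_j(b)}\,\bar s_{b,i+\rho_j(b)}\big),\qquad b\in D_j,$$

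and looks in the list for a correctly padded string satisfying all formulas of level $j+1$. If there is none, then $K_j$ fails by (4), so $F$ is false. If there is one, it is $\omega_{j+1}$ by uniqueness. The circuit then recovers $\sigma_j$ and $D_{j+1}$, evaluates $K_j$, and proceeds if $K_j$ holds.

The loads are rationals of polynomial bit length, so the thresholds can be rounded without changing any test. We obtain a circuit that computes $\delta$ exactly, and is built from the stored data in polynomial time.

*The hybrid argument.* Fix $j<J$. Condition on the clocks, the sets $D_l$, the $\rho_l$, the formulas of levels at most $j$, and the Player's coins. This fixes the Adversary's actions before time $t_{j+1}$, since they use only $\sigma_0,\dots,\sigma_{j-1}$. The formulas of the remaining levels are still independent draws from $\mu_0$ or $\mu_1$.

Regard $Z_j$ as a function of these formulas. To define it on all inputs, enforce the Player's time bound, replace invalid moves by a fixed move, and end the game when the circuit outputs 0 or after $H$ rounds. Then $|Z_j|=R^{O(1)}$, and each event $\{Z_j>\zeta\}$ is decided by a circuit of size $R^{O(1)}$. The exponents depend on the Player but not on $k$.

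Replace the remaining formulas, one at a time, by independent draws from $\mu_0$. Integrating over $\zeta$ shows that each of these at most $N$ steps changes $\mathbb EZ_j$ by at most $R^{O(1)-k}$. For large $k$ the total change is $o(1)$.

After the replacement, the circuit is independent of the clock randomness after time $t_j$. Lemma 2.2, which does not need a monotone stopping rule, gives $\mathbb EZ_j\ge0$ there. □

### 3.5 The Best Efficient Guarantee

Below, a statement holds *for every efficient Player* if it holds for every query Player for all large $N$ and, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every circuit Player for infinitely many $N$. Horizons and circuits have size polynomial in $N$.

Our main result is that the factor in Theorem 3.1 cannot be improved for any game.

**Theorem 3.2.** *Let $1\le r<\alpha(M)$. There is $\kappa>0$, depending only on $M$ and $r$, such that for every efficient Player $\mathcal A$ for $M^{\oplus N}$, some budget has*

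$$\mathrm{cost}(\mathcal A,\delta)\ge r^{\varepsilon}\,V(M^{\oplus N},\delta)+\kappa\ln N.$$

*Proof.* Choose $a\in(r,\alpha(M))$. Lemma 3.2 gives $\varepsilon r^\varepsilon\gamma<\varepsilon$. Choose $J$ so large that $\gamma'=\gamma+(1-\gamma)/(J+1)$ also satisfies $\varepsilon r^\varepsilon\gamma'<\varepsilon$. Take

$$\theta=\gamma,\qquad T=\frac{\ln R}{2(1-\gamma)^2|u|}.$$

Then (2) holds, and Lemma 3.5 or 3.8 yields a budget satisfying (6). For it, $V\le\varepsilon\gamma'T+O(\sqrt T)$. Hence

$$\mathrm{cost}(\mathcal A,\delta)-r^\varepsilon V\ge(\varepsilon-\varepsilon r^\varepsilon\gamma')T-O(\sqrt T)=\Omega(\ln N).\qquad\square$$

These budgets have $|V|=O(\ln N)$. For larger values the ratio is too coarse a measure, as the next lemma shows.

**Lemma 3.9.** *For $N\ge2$, some polynomial-time Player for $M^{\oplus N}$ never consults $\delta$ and pays at most $V+O(\sqrt{|V|\ln N}+\ln N)$ whenever $|V|\le N$.*

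*Proof.* Let $v_1,\dots,v_K$ be the vertices of $Q$, and let $\mathcal P=\{c\ge0:\varepsilon\,c\cdot v_k\ge\varepsilon\text{ for all }k\}$. For each $c\in\mathcal P$ there is a move $w$ with $M^\top w\le\varepsilon c$. This follows from Lemma 2.1, or from $\mathrm{val}(M)<0$ if $c=0$. Create an expert for each block and each vertex $c$ of $\mathcal P$, charged $\varepsilon c_i$ when action $i$ is played in that block.

Let $s$ be the last state within budget if $\varepsilon=1$, and the final state if $\varepsilon=-1$. Let $\varepsilon t$ be the least total charge of an expert at $s$. For $O(N)$ experts with bounded charges of one sign, adaptively tuned exponential weights has regret $O(\sqrt{t\ln N}+\ln N)$ [4]. So the Player pays at most

$$\varepsilon t+O(\sqrt{t\ln N}+\ln N).\tag{7}$$

Let $\Delta=C_1\big(\sqrt{t\ln(N+t)}+\ln(N+t)\big)$ with $C_1$ large. We claim that $V\ge\varepsilon t-O(\Delta)$. Put $t'=t-\varepsilon K\Delta$. If $t'\le0$, then $\varepsilon=1$ and the claim is trivial, so assume $t'>0$.

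By duality, each block $b$ has weights $\lambda_{bk}\ge0$ summing to $t$ with $\varepsilon\sum_k\lambda_{bk}v_k\le\varepsilon s_b$. Run block $b$ at the convex combination of the $v_k$ with weights proportional to $(\lambda_{bk}-\varepsilon\Delta)_+$. At time $t'$ each count $X_{b,i}$ is Poisson with some mean $\mu=O(t+\Delta)$. Either $\varepsilon(s_{b,i}-\mu)=\Omega(\Delta)$, or $\varepsilon=1$ and $\mu=0$. By Bernstein's inequality, $\varepsilon X\le\varepsilon s$ with probability at least $\pi=1-1/(N+t)$.

If $\varepsilon=1$, the expected duration is therefore at least $\pi t'$. If $\varepsilon=-1$, independent repetitions show that it is at most $t'/\pi$. The claim follows from (1).

If $t=O(|V|+\ln N)$, the claim and (7) prove the lemma. A larger $t$ contradicts the claim when $\varepsilon=1$, and makes (7) smaller than $V$ when $\varepsilon=-1$. □

**Theorem 3.3.** *Every matrix of nonzero value falls into one of two cases.*

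1. *If $\alpha(M)=1$, Algorithm 1 is exactly minimax on $M^{\oplus N}$, for every $N$ and every budget.*
2. *If $\alpha(M)>1$, there is $\kappa>0$ such that for every efficient Player $\mathcal A$ and every $T\in[\ln N,N^\kappa]$, some budget has $|V|=O(T)$ and*
$$\mathrm{cost}(\mathcal A,\delta)\ge V+\kappa\sqrt{T\ln N}.$$
*A Player who ignores the budget matches this excess up to a constant factor.*

*Proof.* The first case is Theorem 3.1. In the second, fix $a\in(1,\alpha(M))$ and $J=1$. Choose $\theta$ on the same side of 1 as $\gamma$, with

$$|1-\theta|=\min\{|1-\gamma|,(2|u|)^{-1/2}\}\sqrt{\frac{\ln R}{T}}.$$

For small $\kappa$ we have $\ln R\le T\le\sqrt R$, so (2) holds. By (6), the excess is at least $\frac12|1-\theta|T-O(\sqrt T)=\Omega(\sqrt{T\ln N})$. The last sentence is Lemma 3.9. □

## 4 Applications

Finding the best efficient ratio on copies of a game is now a calculation with $Q$.

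1. **Inverse-nonnegative games.** If $M^{-1}\ge0$, then $Mz\ge\mathbf 1$ implies $z\ge M^{-1}\mathbf 1$, so $\alpha(M)=1$. The $w^{(i)}$ may be taken to be the normalized rows of $M^{-1}$, and we recover the main theorem of [1].

2. **Rectangular games solved exactly.** Suppose $M$ has positive value and at most one positive entry in each row. Then $Q$ is closed under coordinatewise minima, as in the theory of Cottle and Veinott [5]. Hence $x\in Q$, and the playout is minimax whatever the shape or rank of $M$.

3. **Games with prizes.** Let the Player win $W_{ji}\ge0$, where $W$ has no zero column. Then $x_i=1/\max_lW_{li}$, and
$$\alpha(-W)=\max_j\sum_i\frac{W_{ji}}{\max_lW_{li}}.$$
For 0/1 prizes, this is the largest number $k$ of outcomes covered by one guess. The best fraction of the minimax winnings that can be guaranteed efficiently is exactly $1/k$.

4. **Declining for a fee.** In the opening game with fee $f\in(0,1/2]$, we have $x=(1,1)$ and $\alpha=1/(2f)$. So every rational ratio of at least 1 occurs.

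5. **Experts who err together.** For the budget that bounds the best expert's loss, simultaneous losses do not help the Adversary [2]. For general budgets they change the problem completely. The matrix with columns $e_1,e_2,e_1+e_2$ has $x=0$ and $\alpha=\infty$. Allowing experts to err in fixed pairs therefore rules out every efficient constant-factor guarantee.

6. **Exact probabilities.** It is asked in [1] whether computing the playout distribution exactly is hard. It is #P-hard already for $M=I$. End the game when the distinct actions played reach the quota of a weighted voting game. The law of the last index is then the Shapley value, which is #P-hard to compute [6]. Its entries are multiples of $1/n!$, so a large enough polynomial horizon preserves them after rounding.

## 5 Open problems

Our lower bounds settle every class of games closed under taking copies. They do not settle an individual large matrix. For instance, one small bad block added to a large identity matrix can make $\alpha$ infinite, and we do not expect it to make the game hard. Is there a parameter of a single matrix that governs the number of queries needed for nearly minimax play?

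The hard budgets are formulas in a constant number of threshold tests, but the coefficients of those tests are concealed. If the budget is an explicit monotone formula in linear inequalities, can an efficient Player beat $\alpha(M)$?
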